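\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The mean fundamental diagram determines its scattering \\ in a kinetic traffic model with uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
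\maketitle

\begin{abstract}
We consider the kinetic traffic model of Tosin and Zanella, in which a random exponent in the probability of acceleration scatters the fundamental diagram. The law of the exponent is unknown and arbitrary on $(0,\infty)$, but independent of the traffic density. We prove an exact identity, which gives the variance of the equilibrium mean speed at any density in terms of the mean diagram and its slope at that density and at lower ones. An error $\eps$ in the mean diagram may hide an error of order $1/\log(1/\eps)$ in the law. By contrast, inside the observed range of densities, the worst error in the variance is asymptotic to $K\eps\log(1/\eps)\log\log(1/\eps)$, where $K\approx 0.110$ is an explicit product over primes. We also find the sharp asymptotics at the end of the observed range and the sharp H\"older exponent beyond it. Finally, if the uncontrolled mean diagram is observed at all densities, it predicts the mean and the variance under driver-assist control with a worst error of exact order $\eps\log\log(1/\eps)$.
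\end{abstract}

\section{Introduction}
Measurements of the flux of vehicles against their density form a cloud rather than a curve. Kinetic theory has traced this \textit{scattering} of the fundamental diagram to the heterogeneity of traffic, either through systems of equations for several populations~\cite{puppo} or through a single equation with a random parameter. The second route was taken by Tosin and Zanella~\cite{TZ}, building on~\cite{TZmms}. In their model a vehicle accelerates with probability $(1-\rho)^z$, where $\rho$ is the density and $z>0$ is a random variable with law $\Psi$. The expectation of the equilibrium flux is the mean diagram, and its standard deviation is the half-width of the cloud. They prove that driver-assist controls with effective penetration rate $p^\ast$ bring the variance down to $O((p^\ast)^{-2})$.

To compute any of these quantities one apparently has to know $\Psi$. It is postulated in~\cite{TZ}, and it is an input of numerical methods such as those of~\cite{IP}. The work closest to ours is that of Herty, Tosin, Visconti and Zanella~\cite{HTVZ}, who fit a two-point law numerically to measured distributions of individual speeds, one density at a time. Here we start from much coarser information and ask: \textit{once the mean diagram has been fitted, how much freedom does $\Psi$ leave in the scattering?} To our knowledge, this question has not been considered.

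We show that, if $\Psi$ does not depend on $\rho$, as in~\cite{TZ}, no freedom is left. The variance is given by a fluctuation-response identity, which involves the mean diagram and its slope and contains no parameters (Theorem~\ref{theo:identity}). Our main result is that this determination is stable, although that of $\Psi$ is severely ill-posed. Among all pairs of laws on $(0,\infty)$ whose mean speeds differ by at most $\eps$ on $[0,\rho_0]$, we compute the largest difference of the variances at a density $\rho$. We obtain its asymptotics, with the sharp constant, for $\rho\leq\rho_0$ and its sharp exponent for $\rho>\rho_0$ (Theorem~\ref{theo:stability}). We then show that the uncontrolled mean diagram, known on all of $[0,1]$, also predicts the effect of the controls of~\cite{TZ}, with an error whose exact order is smaller by a factor $\log(1/\eps)$ (Theorem~\ref{theo:control}).

As for the methods, the starting point is that the equilibrium speed is a superposition of Lorentzian profiles weighted by a Dirichlet character modulo $6$. Undoing such superpositions with the M\"obius function is a classical idea: see Wiener~\cite{wiener} for the link between Lambert kernels and prime numbers, Widder~\cite{widder} for the Lambert transform and Chen~\cite{chen} for inverse problems in physics. The series arising here is in general only conditionally convergent. Its response to a perturbation depends on the cancellation of the M\"obius function in short intervals, for which we use theorems of Zhan~\cite{zhan} and of Matom\"aki and Radziwi\l\l~\cite{MR}. Measuring an inverse problem by a modulus of continuity is standard, cf.~\cite{DL}. The exponent that we find for $\rho>\rho_0$ is the one obtained by Brown and Grabovsky~\cite{BG} for the extrapolation of completely monotone functions; in that range our contribution is to show that it also governs the variance in the traffic model.

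The paper is organised as follows. In Section~\ref{sect:identity}, we recall the model and derive the identity. In Section~\ref{sect:stability}, we study its stability. In Section~\ref{sect:control}, we treat the controlled model. In Section~\ref{sect:conclusions}, we discuss the scope of the results.

\section{Recovering the scattering from the mean diagram}
\label{sect:identity}
\subsection{The model and its equilibria}
In~\cite{TZ}, a vehicle with speed $v\in[0,1]$ and leader's speed $v_\ast$ receives an average speed increment proportional to
$$ I=P(1-v)+(1-P)(Pv_\ast-v), \qquad P=(1-\rho)^z. $$
The associated Boltzmann-type equation gives, in suitable time units, $\frac{dV}{dt}=P(1-V)-(1-P)^2V$ for the mean speed, which therefore tends to
$$ V_\infty(\rho;z)=\frac{P}{1-P+P^2}. $$
Throughout, a \textit{law} is a Borel probability measure $\Psi$ on $(0,\infty)$ which does not depend on $\rho$. We set
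$$ \bar V_\infty(\rho):=\E_z(V_\infty(\rho;z)), \qquad \varsigma_\infty^2(\rho):=\Var_z(V_\infty(\rho;z)). $$
The scattered diagram is the band between the curves $\rho\bar V_\infty\pm\rho\varsigma_\infty$. We work with speeds rather than fluxes and call $\bar V_\infty$ the \textit{mean diagram}.

In the variable $x:=-\log(1-\rho)$ we have $P=e^{-xz}$ and
\begin{equation}
	\bar V_\infty(\rho)=U(x):=\E_z(g(xz)), \qquad g(x):=\frac{1}{2\cosh x-1}.
	\label{eq:U}
\end{equation}
The poles of $g$ are non-zero and purely imaginary, and $g$ vanishes at infinity in each sector $\abs{\arg x}\leq\theta<\pi/2$. Hence $U$ is holomorphic for $\Re x>0$ and
\begin{equation}
	\abs{g(x)},\ \abs{U(x)}\leq M_\theta \qquad \text{for } \abs{\arg x}\leq\theta,
	\label{eq:sector}
\end{equation}
with $M_\theta$ independent of $\Psi$. We write $\cD:=x\frac{d}{dx}$. By Cauchy's estimates, each $\cD^kg$ is bounded on $(0,\infty)$.

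\subsection{Arithmetic preliminaries}
Let $\chi(n)=\pm1$ if $n\equiv\pm1\pmod 6$ and $\chi(n)=0$ otherwise. Let $\mu$ be the M\"obius function and $m(n):=\mu(n)\chi(n)$. We need two known results. The first one is\footnote{We write $a\lesssim b$, or $a=O(b)$, if $\abs{a}\leq Cb$. The constant $C$ may depend on parameters which have been fixed, but never on $\eps$, on $T$ or on the laws.}
\begin{equation}
	\abs[\Big]{\sum_{X<n\leq X+H}m(n)}\lesssim\frac{H}{\log^3X} \qquad (X\geq3,\ X^{2/3}\leq H\leq X).
	\label{eq:zhan}
\end{equation}
Indeed, this bound holds for $\mu(n)e^{2\pi i\alpha n}$, uniformly in $\alpha\in\R$, by~\cite[Theorem 5]{zhan} (see also~\cite[Corollary 1.3 and (1.14)]{MSTT}), and $\chi$ is a linear combination of such exponentials. By dyadic summation,
\begin{equation}
	\abs[\Big]{\sum_{n\leq X}m(n)}\lesssim\frac{X}{\log^3(2X)} \qquad (X\geq1).
	\label{eq:pnt}
\end{equation}
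The second result is
\begin{equation}
	\lim_{h\to\infty}\limsup_{X\to\infty}\frac1X\sum_{X<k\leq2X}\abs[\Big]{\frac1h\sum_{j=1}^hm(k+j)}=0.
	\label{eq:MR}
\end{equation}
This is~\cite[Theorem 1]{MR}, which compares short and long averages of a multiplicative function with values in $[-1,1]$, together with~\eqref{eq:pnt}.

For $T\geq2$, let $\cB_T$ be the set of the functions $B\in C^1(0,\infty)$ with $\abs{B}\leq1$ and $\abs{\cD B}\leq T$. It is invariant under dilations and inversion of the variable.

\begin{lemma}
\label{lem:cancel}
For $B\in\cB_T$ let $\Sigma(N,N'):=\sum_{N<n\leq N'}m(n)B(n)/n$. Uniformly in $B$ and in $N'>N$:
\begin{enumerate}
\item[(a)] $\abs{\Sigma(N,N')}\lesssim1/\log^2N$ if $N\geq T^4$;
\item[(b)] $\sup_{N\geq T}\abs{\Sigma(N,N')}=o(\log T)$ as $T\to\infty$.
\end{enumerate}
In particular, $\sum_nm(n)B(n)/n$ converges and its partial sums are $O(\log T)$.
\end{lemma}
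\begin{proof}
Put $b(u):=B(u)/u$, so that $\abs{b(u)}\leq1/u$ and $\abs{b'(u)}\leq2T/u^2$.

(a) Cut $(N,N']$ into consecutive blocks $(X,X+H]$ with $H=X^{2/3}$ and one incomplete block, which contributes $O(N^{-1/3})$. On a complete block we replace $b(n)$ by $b(X)$ and use~\eqref{eq:zhan}. Since $T\leq X^{1/4}$, the block contributes
$$ O\Bigl(\frac{H}{X\log^3X}+\frac{TH^2}{X^2}\Bigr)=O\Bigl(\frac{H}{X\log^3X}\Bigr). $$
The total is $O\bigl(\int_N^\infty du/(u\log^3u)\bigr)$, which proves (a) and the last assertion.

(b) Given $\delta>0$, fix $h$ such that the upper limit in~\eqref{eq:MR} is less than $\delta$. Shifting the index by $j=1,\dots,h$ and averaging, we get
$$ \sum_{X<n\leq2X}m(n)b(n)=\sum_{X<k\leq2X}b(k)\,\frac1h\sum_{j=1}^hm(k+j)+O\Bigl(\frac{hT}{X}\Bigr). $$
If $T$ is large and $X\geq T$, the sum on the right is at most $\delta$ in modulus. The part of $(N,N']$ below $T^4$ consists of at most $5\log T$ dyadic blocks and an incomplete one, which contributes $O(1)$. Using (a) above $T^4$, we find $\abs{\Sigma(N,N')}\leq5\delta\log T+O(h)$.
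\end{proof}

The coefficients of our identity will be
\begin{equation}
	a_n:=\sum_{dk=n}\frac{m(d)}{d}\,\frac{\chi^2(k)}{k^2}=\frac{\chi^2(n)}{n^2}\prod_{q\mid n}\bigl(1-q\chi(q)\bigr),
	\label{eq:an}
\end{equation}
where $q$ always denotes a prime. The first non-zero ones are $a_1=1$, $a_5=\frac{6}{25}$, $a_7=-\frac{6}{49}$, $a_{11}=\frac{12}{121}$.

\begin{lemma}
\label{lem:an}
As $N\to\infty$,
\begin{equation}
	\sum_{n\leq N}\abs{a_n}\sim A\log N, \qquad A:=\frac13\prod_{q\equiv1\ (\mathrm{mod}\ 6)}\Bigl(1-\frac{2}{q(q+1)}\Bigr).
	\label{eq:A}
\end{equation}
For $B\in\cB_T$ the series $\sum_na_nB(n)$ converges, its partial sums are $O(\log T)$, and
\begin{equation}
	\sum_{n}a_nB(n)=\sum_k\frac{\chi^2(k)}{k^2}\sum_d\frac{m(d)}{d}B(kd), \qquad \sum_{n>T}a_nB(n)=o(\log T),
	\label{eq:tail}
\end{equation}
the latter uniformly in $B$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Write $n\abs{a_n}=\sum_{d\mid n}r(d)$ with $r$ multiplicative. For $q\geq5$ and $j\geq1$ we have $\abs{a_{q^j}}=(q-\chi(q))q^{-2j}$. Thus $\abs{r(q)}=1/q$ for $q\geq5$, and $\abs{r}\leq2$ at all prime powers, so that $\sum_d\abs{r(d)}/d<\infty$. By dominated convergence,
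$$ \frac{1}{\log N}\sum_{n\leq N}\abs{a_n}=\sum_d\frac{r(d)}{d}\,\frac{1}{\log N}\sum_{k\leq N/d}\frac1k\longrightarrow\sum_d\frac{r(d)}{d}. $$
The Euler factors of the last series are $\frac12$ and $\frac23$ for $q=2,3$, and otherwise
$$ \Bigl(1-\frac1q\Bigr)\Bigl(1+\frac{q-\chi(q)}{q^2-1}\Bigr)=1-\frac{1+\chi(q)}{q(q+1)}. $$
This gives~\eqref{eq:A}. Next,
$$ \sum_{N<n\leq N'}a_nB(n)=\sum_k\frac{\chi^2(k)}{k^2}\sum_{N/k<d\leq N'/k}\frac{m(d)}{d}B(kd). $$
By Lemma~\ref{lem:cancel}, the inner sums are uniformly $O(\log T)$ and converge as $N'\to\infty$, so we may pass to the limit under the outer sum. For $N=T$, we estimate the terms $d\leq T$ trivially and the others by Lemma~\ref{lem:cancel}(b). The inner sum is then at most $1+\log k+o(\log T)$, uniformly in $k$, and~\eqref{eq:tail} follows.
\end{proof}

\subsection{A fluctuation-response identity}
The real part of the partial fraction expansion of $\cot\frac{\vartheta+ix}{2}$ reads
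$$ \frac{\sin\vartheta}{\cosh x-\cos\vartheta}=2\lim_{N\to\infty}\sum_{\abs{k}\leq N}\frac{\vartheta+2\pi k}{x^2+(\vartheta+2\pi k)^2}. $$
At $\vartheta=\pi/3$, the left-hand side is $\sqrt3\,g$ and its $\vartheta$-derivative is $g-3g^2$. The numbers $\vartheta+2\pi k$ are then $\chi(n)n\pi/3$, with $n\geq1$ coprime to $6$. Setting $c(x):=\bigl(1+(3x/\pi)^2\bigr)^{-1}$, we obtain
\begin{align}
	g(x)&=\frac{2\sqrt3}{\pi}\sum_n\frac{\chi(n)}{n}\,c\Bigl(\frac xn\Bigr), \label{eq:g} \\
	g^2(x)-\frac{g(x)}{3}&=\frac{6}{\pi^2}\sum_k\frac{\chi^2(k)}{k^2}\,(c+\cD c)\Bigl(\frac xk\Bigr). \label{eq:g2}
\end{align}
Thus the speed and its square are built from the same profile $c$, which we now eliminate.

Let $L(s):=\sum_n\chi(n)n^{-s}$. At $x=0$,~\eqref{eq:g} gives $L(1)=\pi/(2\sqrt3)$, so~\eqref{eq:g} also holds with $g-1$, $c-1$ in place of $g$, $c$. Since $\abs{c(x)-1}\leq x^2$, M\"obius inversion of that relation involves an absolutely convergent double series. Moreover, $\sum_nm(n)/n$ converges by~\eqref{eq:pnt}, and its sum is $1/L(1)$ by Abel's theorem. Therefore
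\begin{equation}
	c(x)=\frac{\pi}{2\sqrt3}\sum_n\frac{m(n)}{n}\,g\Bigl(\frac xn\Bigr).
	\label{eq:inversion}
\end{equation}
Both~\eqref{eq:g} and~\eqref{eq:inversion} can be differentiated term by term, because $\cD c$ and $\cD g$ are $O(x^2)$.

\begin{theorem}
\label{theo:identity}
For every law $\Psi$ and every $\rho\in(0,1)$, with $x=-\log(1-\rho)$ and $U$ as in~\eqref{eq:U},
\begin{equation}
	\varsigma_\infty^2(\rho)=\frac{U(x)}{3}-U^2(x)+\frac{\sqrt3}{\pi}\sum_{n=1}^\infty a_n\Bigl[U\Bigl(\frac xn\Bigr)+\frac xn\,U'\Bigl(\frac xn\Bigr)\Bigr].
	\label{eq:identity}
\end{equation}
Hence the scattering at $\rho$ is determined by the mean diagram and its slope at the densities $1-(1-\rho)^{1/n}\leq\rho$, with $n$ coprime to $6$.
\end{theorem}
\begin{proof}
The function $u\mapsto(g+\cD g)(x/u)$, divided by an absolute constant, belongs to $\cB_2$. Inserting~\eqref{eq:inversion} in~\eqref{eq:g2} and using Lemma~\ref{lem:an}, we get
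$$ g^2(x)-\frac{g(x)}{3}=\frac{\sqrt3}{\pi}\sum_na_n\,(g+\cD g)\Bigl(\frac xn\Bigr), $$
with partial sums bounded uniformly in $x$. We replace $x$ by $xz$, take the expectation by dominated convergence and subtract $U^2(x)$.
\end{proof}

\begin{remark}
Since $\sum_k\chi^2(k)/k^2=\pi^2/9$, we have $\frac{\sqrt3}{\pi}\sum_na_n=\frac23$. One may therefore subtract $1$ from each bracket in~\eqref{eq:identity} and add $\frac23$ in front. If $\E_z(z^2)<\infty$, the brackets become $O(n^{-2})$. As an illustration, take the mixture of~\cite{TZ} in which $z=1,\,3$ with probabilities $0.7,\,0.3$, and $x=\frac12$, i.e. $\rho\approx0.39$. Stopping the modified series at $n=1,5,7,11,13$ gives $0.0679$, $0.0557$, $0.0590$, $0.0579$, $0.0585$, while $\varsigma_\infty^2\approx0.0583$.
\end{remark}

\section{Stability under errors in the mean diagram}
\label{sect:stability}
\subsection{The law of the uncertain parameter}
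By~\eqref{eq:inversion}, the mean diagram determines $\E_z(c(xz))$. This is essentially the Stieltjes transform of the law of $z^2$, so it determines $\Psi$. However, such a determination is of little practical use, even for the uniform law on $[1,3]$ adopted in~\cite{TZ}.

To see this, let $\Psi_n$ be the $n$-point Gauss-Legendre probability measure on $[1,3]$. The disc $\abs{z-2}\leq\sqrt2$ lies in the sector $\abs{\arg z}\leq\pi/4$. By~\eqref{eq:sector}, the Taylor polynomial of degree $2n-1$ of $z\mapsto g(xz)$ at $z=2$ has error $O(2^{-n})$ on $[1,3]$, uniformly in $x$. Hence the mean diagrams of $\Psi_n$ and of the uniform law differ by $O(2^{-n})$. On the other hand, a uniform point is at distance more than $r$ from all the nodes with probability at least $1-nr$. The $1$-Wasserstein distance of the two laws is therefore at least $1/(2n)$. Thus an error $\eps$ in the diagram may conceal an error of order $1/\log(1/\eps)$ in $\Psi$.

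\subsection{The scattering}
Suppose that the mean diagram is known on $[0,\rho_0]$ with accuracy $\eps$. We call two laws $\Psi_1$, $\Psi_2$ an \textit{admissible pair} if $\abs{\bar V_{\infty,1}-\bar V_{\infty,2}}\leq\eps$ on $[0,\rho_0]$. We denote by $\Delta$ the difference of the values that a quantity takes under $\Psi_1$ and $\Psi_2$, and we define
$$ \omega(\eps;\rho,\rho_0):=\sup\bigl\{\abs{\Delta\varsigma_\infty^2(\rho)}\,:\,(\Psi_1,\Psi_2)\text{ admissible}\bigr\}, \qquad \ell:=\log\frac1\eps. $$

\begin{theorem}
\label{theo:stability}
Fix $\rho\in(0,1)$ and $\rho_0\in(0,1]$, and let $\eps\to0^+$.
\begin{enumerate}
\item[(i)] If $\rho<\rho_0$, then
$$ \omega(\eps;\rho,\rho_0)\sim K\,\eps\,\ell\log\ell, \qquad K:=\frac{2}{\sqrt3\,\pi^2}\prod_{q\equiv1\ (\mathrm{mod}\ 6)}\Bigl(1-\frac{2}{q(q+1)}\Bigr)\approx0.110. $$
\item[(ii)] If $\rho=\rho_0$, then $\omega(\eps;\rho,\rho_0)\sim\dfrac{4\sqrt3}{\pi^3}\,\eps\,\ell^2$.
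\item[(iii)] If $\rho>\rho_0$, then $\omega(\eps;\rho,\rho_0)=\eps^{\alpha+o(1)}$ with $\alpha:=\dfrac2\pi\arcsin\dfrac{\log(1-\rho_0)}{\log(1-\rho)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let a measured curve be within $\eps/2$ of the true mean diagram on $[0,\rho_0]$. Then \textit{any} law which fits it within $\eps/2$ predicts the variance with error at most $\omega$, whether or not it resembles the true law. No method can guarantee an error below $\omega/2$, because the measured curve may be the average of the diagrams of an admissible pair.
\end{remark}

The proof occupies the rest of this section. We put $x_0:=-\log(1-\rho_0)$, $F:=\Delta U$ and $Q:=F+\cD F$. Theorem~\ref{theo:identity} and $0\leq U\leq1$ give
\begin{equation}
	\abs[\Big]{\Delta\varsigma_\infty^2(\rho)-\frac{\sqrt3}{\pi}\sum_na_nQ\Bigl(\frac xn\Bigr)}\leq2\abs{F(x)}.
	\label{eq:difference}
\end{equation}
Notice that $K=2\sqrt3A/\pi^2$. Since $z$ may be rescaled, $\omega$ depends on the two densities only through $x/x_0$.

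\subsubsection{Upper bounds}
We use the following consequence of two classical inequalities.

\begin{lemma}
\label{lem:strip}
Fix $\theta,M>0$ and let $T:=\theta^{-1}\log(M/\eps)$. Let $G$ be holomorphic near the strip $\abs{\Im\tau}\leq\theta$, with $\abs{G}\leq M$ on the strip and $\abs{G}\leq\eps$ on $\R$. Then $\abs{G(\tau)}\leq\eps e^{T\abs{\Im\tau}}$ on the strip. Moreover, uniformly in $G$ as $\eps\to0^+$,
$$ \sup_\R\abs{G^{(k)}}\leq(1+o(1))\,\eps T^k, \qquad k=1,2. $$
\end{lemma}
\begin{proof}
The first claim is the three lines theorem. For the second one, take any sequences $\eps_j\to0$, $G_j$ and $\tau_j\in\R$. The functions $\zeta\mapsto G_j(\tau_j+\zeta/T_j)/\eps_j$ are bounded by $e^{\abs{\Im\zeta}}$ on strips exhausting the plane. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function with the same bound. By Bernstein's inequality~\cite[Chapter 11]{boas}, the derivatives of such a function are bounded by $1$ on $\R$. Hence $\limsup_j\abs{G_j^{(k)}(\tau_j)}/(\eps_jT_j^k)\leq1$.
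\end{proof}

As $\omega$ is non-increasing in $\rho_0$, we may assume $x_0<\infty$. Fix $\theta\in(0,\pi/2)$ and an admissible pair. For $\abs{\Im\tau}<\pi/2$ we have $\abs{\arg\cosh\tau}\leq\abs{\Im\tau}$. Thus Lemma~\ref{lem:strip} applies to
$$ G(\tau):=F(x_0/\cosh\tau), $$
with $M=2M_\theta$ and $T\sim\ell/\theta$. In the variable $u=x_0/\cosh\tau$, $\tau>0$, we have $\cD=-\coth\tau\,\frac{d}{d\tau}$ and $\coth\tau=(1-u^2/x_0^2)^{-1/2}$. Since $G$ is even, $\cD F(x_0)=-G''(0)$. Consequently,
\begin{equation}
	\abs{Q(u)}\leq\frac{(1+o(1))\,\eps T}{\sqrt{1-u^2/x_0^2}} \quad (0<u<x_0), \qquad \abs{Q(x_0)}\leq(1+o(1))\,\eps T^2,
	\label{eq:Q}
\end{equation}
and $\abs{\cD Q}\lesssim\eps T^2$ on $(0,x_0/2]$. Multiply $Q$ by a fixed smooth cut-off, equal to $1$ on $(0,x_0/4]$ and to $0$ beyond $x_0/2$. The product is $O(\eps T)$ times a member of $\cB_T$, so Lemma~\ref{lem:an} yields
\begin{equation}
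	\sum_{n>T}a_nQ\Bigl(\frac xn\Bigr)=o(\eps\ell\log\ell), \qquad \sum_{n\geq2x/x_0}a_nQ\Bigl(\frac xn\Bigr)=O(\eps\ell\log\ell),
	\label{eq:far}
\end{equation}
uniformly over admissible pairs.

In case (i),~\eqref{eq:A} and~\eqref{eq:Q} give $\sum_{n\leq T}\abs{a_nQ(x/n)}\leq(A+o(1))\eps T\log T$. By~\eqref{eq:difference} and~\eqref{eq:far}, $\limsup\omega/(\eps\ell\log\ell)\leq\sqrt3A/(\pi\theta)$, and this tends to $K$ as $\theta\to\pi/2$.

In case (ii), the terms $n\geq2$ are negligible by~\eqref{eq:far}. Then~\eqref{eq:Q} gives $\limsup\omega/(\eps\ell^2)\leq\sqrt3/(\pi\theta^2)$, which tends to $4\sqrt3/\pi^3$.

In case (iii), choose $\arccos(x_0/x)<b<\theta$. The map $\tau\mapsto x_0/\cosh\tau$ sends the strip $\abs{\Im\tau}<b$ onto an open set containing $(0,x]$, on which $\abs{F}\leq\eps e^{Tb}$. By Cauchy's estimates, $\abs{Q}\lesssim\eps e^{Tb}$ on $[x_0/2,x]$. Together with~\eqref{eq:far}, this gives $\omega\lesssim\eps^{1-b/\theta}$. The exponent tends to $\alpha$ as $b\to\arccos(x_0/x)$ and $\theta\to\pi/2$.

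\subsubsection{Laws with a prescribed difference of mean diagrams}
For the lower bounds we need to know that the model can produce sufficiently many functions $F$.

\begin{lemma}
\label{lem:realise}
For each $\sigma>\pi/2$ there is $C_\sigma$ with the following property. Let $\Phi$ be holomorphic near the strip $\abs{\Im y}\leq\sigma$ and real on $\R$. Assume that $(1+\abs{\Re y}^2)\abs{\Phi(y)}\leq M$ on the strip, with $C_\sigma M\leq1$. Then there are two laws with
$$ \Delta U(e^y)=\Phi(y) \qquad \text{for all } y\in\R, $$
each of which gives mass at least $1-C_\sigma M$ to the point $z=1$.
\end{lemma}
\begin{proof}
Let $\cK(y):=\frac{d}{dy}g(e^y)$, which is $O(e^{-2\abs{y}})$. By~\eqref{eq:g},
$$ \cK(y)=-\frac{\sqrt3}{\pi}\sum_n\frac{\chi(n)}{n\cosh^2(y-\log(\pi n/3))}. $$
For $0<\Re s<2$ we may integrate term by term against $e^{-sy}$, using $\int_\R e^{-sy}\cosh^{-2}y\,dy=\pi s/\sin(\pi s/2)$. Letting $s\to it$, we find the Fourier transform
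$$ \hat\cK(t)=-\sqrt3\,\Bigl(\frac\pi3\Bigr)^{-it}\frac{t\,L(1+it)}{\sinh(\pi t/2)}. $$
By~\eqref{eq:pnt}, the formula $1/L(s)=s\int_1^\infty u^{-s-1}\sum_{n\leq u}m(n)\,du$ extends to $\Re s=1$. It shows that $1/L(1+it)$ is of class $C^1$ and is $O(1+\abs{t})$ together with its derivative. Since $\sigma>\pi/2$, the function
$$ \hat J(t):=\frac{it}{2\hat\cK(t)\cosh\sigma t} $$
belongs to $H^1(\R)$. It vanishes at $0$ and satisfies $\hat J(-t)=\overline{\hat J(t)}$. Hence it is the Fourier transform of a real function $J\in L^1(\R)$ with zero integral.

Set $\psi:=J\ast\bigl(\Phi(\cdot+i\sigma)+\Phi(\cdot-i\sigma)\bigr)$. Then $\psi$ is real, has zero integral and $\norm{\psi}_1\leq2\pi M\norm{J}_1$. Shifting contours, we get $\hat\psi=2\cosh(\sigma t)\hat J\hat\Phi$, whence $\cK\ast\psi=\Phi'$. It follows that
$$ \int_\R g(e^{y-s})\psi(s)\,ds=\Phi(y), $$
because the two sides have the same derivative and vanish as $y\to+\infty$. The positive and negative parts of $\psi$ have the same mass, which is at most $C_\sigma M$ with $C_\sigma:=\pi\norm{J}_1$. We push them forward by $s\mapsto z=e^{-s}$ and complete both to probability measures by the same atom at $z=1$.
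\end{proof}

\subsubsection{Lower bounds}
Fix $\sigma\in(\pi/2,\pi)$ and $\delta\in(0,\frac12)$.

In case (i) we may take $x=1$. We build a perturbation whose slope at $1/n$ has the sign of $a_n$. Let
$$ T:=\frac{(1-\delta)\ell}{(1+2\delta)\sigma}, \qquad N:=T^{1-\delta}, \qquad \varphi(y):=\sin y\,\Bigl(\frac{\sin\delta y}{\delta y}\Bigr)^2, $$
$$ \Phi(y):=(1-\delta)\,\eps\sum_{n\leq N}\sgn(a_n)\,\varphi\bigl(T(y+\log n)\bigr). $$
In the complex plane, $\abs{\varphi(y)}\lesssim e^{(1+2\delta)\abs{\Im y}}/(1+\abs{y}^2)$. Thus $\Phi$ satisfies the bound in Lemma~\ref{lem:realise} with $M\lesssim\eps^\delta N\log^2N\to0$. For small $\eps$ we obtain two laws with $F(u)=\Phi(\log u)$.

On $\R$ we have $\abs{\varphi}\leq1$, $\varphi'(0)=1$ and $\abs{\varphi^{(k)}(y)}\lesssim(1+y^2)^{-1}$ for $k\leq2$. The points $T\log n$, $n\leq N$, are at least $T/N=T^\delta$ apart. Hence, at any real $y$, all the summands of $\Phi^{(k)}$ except the nearest one contribute together $O(\eps T^{k-2\delta})$. In particular, $\abs{\Phi^{(k)}}\lesssim\eps T^k$ and, for small $\eps$, $\abs{\Phi}\leq\eps$ on $\R$. The pair is therefore admissible for every $\rho_0$. Moreover, uniformly in $n$,
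$$ Q\Bigl(\frac1n\Bigr)=
	\begin{cases}
		(1-\delta)\,\eps T\,(\sgn(a_n)+o(1)) & \text{if } n\leq N \\
		O(\eps T) & \text{if } N<n\leq2N \\
		o(\eps T) & \text{if } 2N<n\leq T.
	\end{cases} $$
By~\eqref{eq:A}, the last two ranges contribute $o(\eps T\log T)$ to the series in~\eqref{eq:difference}. So does the range $n>T$, by~\eqref{eq:tail}. The first range gives
$$ \liminf_{\eps\to0^+}\frac{\omega}{\eps\ell\log\ell}\geq\frac{\sqrt3A}{\pi}\cdot\frac{(1-\delta)^3}{(1+2\delta)\sigma}, $$
which tends to $K$ as $\delta\to0$ and $\sigma\to\pi/2$.

In cases (ii) and (iii) we take $x_0=1$ and $x\geq1$. Let now $T:=\frac2\pi(1-\delta)\ell$ and $\beta:=\pi/(2\sigma)$. The relation $Z(\cos\zeta)=\cosh T\zeta$, for $\abs{\Re\zeta}<\pi$, defines a holomorphic function $Z$ on $\mathbb{C}\setminus(-\infty,-1]$, because both sides are even in $\zeta$. Directly from the definition:
\begin{itemize}
\item $\abs{Z(w)}\leq e^{\pi T/2}$ for $\Re w\geq0$;
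\item $\abs{Z}\leq1$ and $\abs{Z'}\leq T^2$ on $[1,\infty)$, with $Z(1)=1$ and $Z'(1)=-T^2$;
\item $\abs{Z(w)}+\abs{Z'(w)}\lesssim T^2e^{T\arccos w}$ on $[0,1]$.
\end{itemize}
We apply Lemma~\ref{lem:realise}, with $M\lesssim\eps^\delta$, to
$$ \Phi(y):=\eps\,\frac{Z(e^{-\beta y})}{\cosh(y/2)}. $$
The resulting pair is admissible, since $\abs{\Phi(y)}\leq\eps$ for $y\leq0$. In particular,~\eqref{eq:far} holds for it.

If $x=1$, then $Q(1)=\eps(1+\beta T^2)$. Hence $\liminf\omega/(\eps\ell^2)\geq4\sqrt3\,\beta(1-\delta)^2/\pi^3$.

If $x>1$, let $b:=\arccos(x^{-\beta})>0$. Then $Q(x)\gtrsim\eps Te^{Tb}$ for large $T$, whereas $\abs{F(x)}\leq\eps e^{Tb}$. The finitely many terms with $2\leq n<2x$ are $O(\eps T^2e^{Tb'})$ for some $b'<b$, and the others are controlled by~\eqref{eq:far}. Hence $\omega\gtrsim\eps e^{Tb}=\eps^{1-2(1-\delta)b/\pi}$.

Letting $\delta\to0$ and $\beta\to1$ completes the proof of Theorem~\ref{theo:stability}. \qed

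\section{Predicting the effect of driver-assist controls}
\label{sect:control}
The controls of~\cite{TZ} steer the vehicles towards a desired speed $v_d=v_d(\rho)\in[0,1]$. In the quasi-invariant limit, they add $p^\ast(v_d-V)$ to the equation for the mean speed, where $p^\ast>0$ is the ratio of the penetration rate to the control penalisation. The equilibrium speed becomes
$$ R(P):=\frac{P+p^\ast v_d}{1-P+P^2+p^\ast}. $$
We ask whether its expectation and variance can be predicted from the \textit{uncontrolled} mean diagram, that is, before any vehicle is equipped.

The roots of the denominator are $re^{\pm i\phi}$, with $r=\sqrt{1+p^\ast}$ and $\sin\phi\geq\sqrt3/2$. The Taylor coefficients of its reciprocal are therefore $r^{-k-2}\sin((k+1)\phi)/\sin\phi$, and their moduli have sum at most $4/(\sqrt3\,p^\ast)$. The numerator of $R-v_d$ is $P-v_d(1-P+P^2)$, so that
\begin{equation}
	R(P)-v_d=\sum_{k\geq0}r_kP^k, \qquad \sum_{k\geq0}\abs{r_k}\leq\frac{10}{p^\ast}.
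	\label{eq:rk}
\end{equation}
Since $\E_z(P^k)=\Lambda(kx)$, where $\Lambda(x):=\E_z(e^{-xz})$, it is enough to recover $\Lambda$.

We use the classical integral $e^{-x}=\frac2\pi\int_0^\infty\frac{u\sin u}{u^2+x^2}\,du=\frac2\pi\int_0^\infty\frac{\sin u}{u}\,c\bigl(\frac{\pi x}{3u}\bigr)\,du$. An integration by parts shows that
\begin{equation}
	\abs[\Big]{\int_X^\infty\sin\Bigl(\frac un\Bigr)B(u)\,\frac{du}{u}}\leq\frac nX\bigl(2\norm{B}_\infty+\norm{\cD B}_\infty\bigr).
	\label{eq:parts}
\end{equation}
Thus the integral converges uniformly in $x$, and we may average it in $z$. By~\eqref{eq:inversion}, whose partial sums are uniformly bounded,
\begin{equation}
	\Lambda(x)=\frac{1}{\sqrt3}\int_0^\infty\frac{\sin u}{u}\sum_n\frac{m(n)}{n}\,U\Bigl(\frac{\pi x}{3nu}\Bigr)\,du.
	\label{eq:Lambda}
\end{equation}
Formulas~\eqref{eq:rk} and~\eqref{eq:Lambda} give the controlled diagram and its scattering in terms of $U$. Unlike~\eqref{eq:identity}, they involve all densities, so from now on $\rho_0=1$. We define
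$$ \omega_1^\ast(\eps):=\sup\abs{\Delta\E_z(R(P))}, \qquad \omega_2^\ast(\eps):=\sup\abs{\Delta\Var_z(R(P))}, $$
where the suprema are over the pairs of laws whose uncontrolled mean diagrams differ by at most $\eps$ on $[0,1]$.

\begin{theorem}
\label{theo:control}
There are absolute constants $C,\eps_0>0$ such that, for all $\eps\leq\eps_0$, $p^\ast>0$, $\rho\in(0,1)$ and $v_d\in[0,1]$,
$$ \omega_1^\ast(\eps)\leq\frac{C}{p^\ast}\,\eps\log\ell, \qquad \omega_2^\ast(\eps)\leq\frac{C}{(p^\ast)^2}\,\eps\log\ell. $$
The order in $\eps$ is optimal: for fixed $p^\ast$, $\rho$, $v_d$ we have $\liminf_{\eps\to0^+}\omega_i^\ast(\eps)/(\eps\log\ell)>0$ for $i=1,2$.
\end{theorem}
\begin{proof}
\textit{Step 1: a truncated formula.} Let $S(w):=\sum_{n\leq\ell^4}\frac{m(n)}{n}\sin\frac wn$. We claim that, uniformly in $x>0$ and over admissible pairs,
\begin{equation}
	\Delta\Lambda(x)=\frac{1}{\sqrt3}\int_0^{\ell^5}S(w)\,F\Bigl(\frac{\pi x}{3w}\Bigr)\frac{dw}{w}+O(\eps).
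	\label{eq:truncated}
\end{equation}
Apply Lemma~\ref{lem:strip} to $G(\tau)=F(e^\tau)$ with $\theta=\pi/4$. Up to an absolute factor, $F/\eps$ and $\cD F/(\eps\ell)$ belong to $\cB_\ell$. Write~\eqref{eq:Lambda} for the difference of the two laws, and let $B(u)$ be the part of the series with $n>\ell^4$. By Lemma~\ref{lem:cancel}(a), this series and its termwise $\cD$-derivative converge uniformly, with $\abs{B}\lesssim\eps/\log^2\ell$ and $\abs{\cD B}\lesssim\eps\ell$. Splitting the integral at $u=\ell$ and using~\eqref{eq:parts}, we see that $B$ contributes $O(\eps)$. In each of the other terms we substitute $w=nu$. By~\eqref{eq:parts}, the range $w>\ell^5$ contributes $O(\eps\ell^{-4})$ for each $n\leq\ell^4$. This proves~\eqref{eq:truncated}.

\textit{Step 2: upper bounds.} Let $X\geq1$ and $w\in[X,2X]$. The terms of $S$ with $n>X$ have sum $O(1)$, because $\abs{\sin(w/n)}\leq w/n$. For the others we use the inequality of Montgomery and Vaughan~\cite{MV}: for distinct real frequencies,
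$$ \int_X^{2X}\abs[\Big]{\sum_nb_ne^{i\lambda_nw}}^2dw\lesssim\sum_n\abs{b_n}^2\Bigl(X+\max_{k\neq n}\frac{1}{\abs{\lambda_n-\lambda_k}}\Bigr). $$
With $\lambda_n=1/n$ we get $\int_X^{2X}S^2\,dw\lesssim X+\sum_{n\leq X}n^{-2}(X+n^2)\lesssim X$. Since also $\abs{S(w)}\leq2w$, dyadic summation gives
\begin{equation}
	\int_0^{\ell^5}\bigl(\abs{S(w)}+S^2(w)\bigr)\frac{dw}{w}\lesssim\log\ell, \qquad\text{hence}\qquad \norm{\Delta\Lambda}_\infty\lesssim\eps\log\ell.
	\label{eq:S}
\end{equation}
By~\eqref{eq:rk}, $\abs{\Delta\E_z(R)}\leq(10/p^\ast)\norm{\Delta\Lambda}_\infty$. The moduli of the coefficients of $(R-v_d)^2$ have sum at most $(10/p^\ast)^2$, and $\abs{R-v_d}\leq10/p^\ast$. Therefore $\abs{\Delta\Var_z(R)}\leq3(10/p^\ast)^2\norm{\Delta\Lambda}_\infty$. The upper bounds follow.

\textit{Step 3: lower bounds.} Rescaling $z$, we may take $x=3/\pi$ and keep $R$ unchanged. Let $W(P)=\sum_kw_kP^k$ be non-constant, with real and absolutely summable coefficients, and put $\gamma_j:=\sum_nm(n)w_{jn}/n$. By M\"obius inversion, $w_k=\sum_d\chi(d)\gamma_{kd}/d$ for $k\geq1$. Hence we can fix $j\geq1$ with $\gamma_j\neq0$.

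Let $Y:=\ell^{1/4}$. Define $\Phi_0(y):=\eps\sin(je^{-y})$ for $-\log Y\leq y\leq0$ and $\Phi_0(y):=0$ elsewhere. Let $\Phi$ be the convolution of $\Phi_0$ with the Fej\'er kernel $(1-\cos Ty)/(\pi Ty^2)$, where $T:=\ell/4$. Then $\abs{\Phi}\leq\eps$ on $\R$, and Lemma~\ref{lem:realise} applies with $\sigma=2$ and $M\lesssim\eps^{1/2}\ell^2$. We obtain an admissible pair with $F(u)=\Phi(\log u)$, whose laws both tend in total variation to the Dirac mass at $z=1$.

The variation of $\Phi_0$ is $O(\eps Y)$, so $\abs{\hat\Phi_0(t)}\lesssim\eps Y/\abs{t}$. Plancherel's theorem then gives $\norm{\Phi-\Phi_0}_2\lesssim\eps YT^{-1/2}\lesssim\eps\ell^{-1/4}$. By~\eqref{eq:S} and the Cauchy-Schwarz inequality, replacing $\Phi$ by $\Phi_0$ in~\eqref{eq:truncated} costs $O(\eps)$. For each fixed $k\geq1$, with constants depending on $j$ and $k$, we find
$$ \Delta\Lambda(kx)=\frac{\eps}{\sqrt3}\int_0^YS(ku)\sin(ju)\,\frac{du}{u}+O(\eps), $$
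where we have added the range $u<1$ using $\abs{S(w)}\leq2w$. Now
$$ \int_0^Y\sin\Bigl(\frac{ku}{n}\Bigr)\sin(ju)\,\frac{du}{u}=\frac12\int_{\abs{j-k/n}}^{j+k/n}\frac{1-\cos sY}{s}\,ds. $$
This equals $\frac12\log Y+O(1)$ if $k=jn$, and is $O(1/n)$ otherwise. Hence $\Delta\Lambda(kx)/(\eps\log\ell)$ tends to $m(n)/(8\sqrt3\,n)$ if $k=jn$, and to $0$ if $j$ does not divide $k$. By~\eqref{eq:S} and dominated convergence,
$$ \frac{\Delta\E_z(W(P))}{\eps\log\ell}\longrightarrow\frac{\gamma_j}{8\sqrt3}\neq0. $$
The choice $W=R$ proves the claim for $\omega_1^\ast$. For $\omega_2^\ast$ we take $W=(R-R(e^{-x}))^2$. Under both laws $\E_z(R)\to R(e^{-x})$, and $\Delta\E_z(R)=O(\eps\log\ell)$ by Step 2. Thus $\Delta\Var_z(R)=\Delta\E_z(W)+o(\eps\log\ell)$, which concludes the proof.
\end{proof}

\section{Conclusions}
\label{sect:conclusions}
In the model of~\cite{TZ}, the width of the fundamental diagram cannot be tuned independently of its mean. It follows from the mean by an explicit formula, with an error which is linear up to logarithms throughout the observed range of densities. If the whole mean diagram is available, the same is true of the damping produced by driver-assist controls. Neither prediction requires an accurate reconstruction of the law of $z$, which the mean diagram cannot provide.

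Three restrictions should be kept in mind. First, the identity is specific to the interaction rule of~\cite{TZ}. Second, the optimality statements refer to the class of all laws on $(0,\infty)$. If $z$ is known to lie in a fixed compact interval, the upper bounds remain valid, but we do not claim that they are sharp. Third, the law must not depend on the density, whereas the fits in~\cite{HTVZ} allow it to. In this respect,~\eqref{eq:identity} offers a test without adjustable parameters: a measured variance which departs from it by more than the errors allow excludes all density-independent laws at once.

\end{document}
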